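# A Short Proof of the Convergence Rate of the DIRECT Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brise and Gärtner stated that the DIRECT algorithm, run on an arbitrary function on $[0,1]^d$, needs $\Theta(d^{d+2}(2\epsilon)^{-2d})$ evaluations in the worst case to sample within distance $\epsilon$ of every minimizer. We prove the upper bound by a single volume comparison, without recurrences. We also prove the lower bound, which was only sketched. As in their analysis, a round subdivides at most one rectangle of each size, and the constant in the upper bound depends on $d$. We show that the statement is false without either provision, and that our dependence on $d$ is optimal up to an absolute factor.

## 1 Introduction

DIRECT, due to Jones, Perttunen, and Stuckman [7], searches for the global minimum of a function using function values only. The main theorem of Brise and Gärtner [2, Theorem 4.5] says that $c\,d^{d+2}(2\epsilon)^{-2d}$ evaluations produce a sample closer than $\epsilon$ to every minimizer, and that this order cannot be improved.

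Their proof uses recurrences to follow how long each size of rectangle survives. We instead ignore all cuts of small boxes. The remaining cuts add at least two pieces per round, and these pieces are so large that only few fit into the unit cube. Section 4 contains this argument, which is the entire proof of the upper bound. Section 5 supplies the lower bound for small $\epsilon$.

Two provisions are implicit in the proof in [2]: tied rectangles of equal size are subdivided one per round, and $c$ depends on $d$. We make both explicit. Remarks 5.1 and 5.2 show that neither can be removed.

## 2 Basics & DIRECT Algorithm

Let $f$ be any real function on $\Delta_d=[0,1]^d$. DIRECT keeps a partition of $\Delta_d$ into *rectangles*, and it has evaluated $f$ exactly at their centers. Initially the only rectangle is $\Delta_d$. We write $c_R$ for the center of $R$ and call $f(c_R)$ its *value*. The *radius* $r(R)$ is half its Euclidean diameter.

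To *subdivide* a rectangle $R$ with longest side length $a$, the algorithm evaluates $f$ at $c_R\pm\frac a3e_i$ for every direction $e_i$ in which $R$ has length $a$. It orders these directions increasingly by the smaller of their two values. It then trisects $R$ in the first direction, trisects the middle third in the second direction, and so on. All outer thirds and the last middle third become rectangles. By a *box* we mean $\Delta_d$ or any third produced in this process, including the intermediate middle thirds.

The *depth* of a box is the number of trisections leading to it. A box of depth $h=d\ell+p$, with $0\le p<d$, has $p$ sides of length $3^{-\ell-1}$ and $d-p$ sides of length $3^{-\ell}$. Subdividing a rectangle of this depth costs $2(d-p)$ evaluations. The volume at depth $h$ is $3^{-h}$, and the radius, which decreases strictly with $h$, is

$$r_h=\frac{3^{-\ell}}2\sqrt{d-\frac{8p}9}=\frac{\sqrt d}{2}\,3^{-h/d}\,g(p/d),\qquad g(u):=3^u\sqrt{1-\frac{8u}9}. \tag{1}$$

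The function $\ln g$ is concave on $[0,1]$ and vanishes at both ends. Its maximum is at $u=\frac98-\frac1{\ln 9}$. So $1\le g\le\beta$, where $\beta:=\max g=1.327\ldots<\frac43$, and (1) gives

$$\Big(\frac{\sqrt d}{2r_h}\Big)^d\le 3^h\le\Big(\frac{\beta\sqrt d}{2r_h}\Big)^d. \tag{2}$$

The algorithm works in rounds and selects rectangles as follows. Here $\eta\ge0$ is a fixed parameter, and $f^*$ is the least value seen before the round.

**Definition 2.1** ([7]). *A rectangle $R$ is* potentially optimal *if, for some $K>0$,*

*(i) $f(c_R)-Kr(R)\le f(c_{R'})-Kr(R')$ for all current rectangles $R'$, and*

*(ii) $f(c_R)-Kr(R)\le f^*-\eta|f^*|$.*

By (i), such a rectangle has the least value among those of its depth. **A round subdivides one potentially optimal rectangle of each depth that has one.** Ties, between rectangles or between directions, are broken by any deterministic rule based on the run so far. The recurrence in [2, Lemma 4.2] likewise counts one subdivision per size and round.

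## 3 Related Work

Jones, Perttunen, and Stuckman [7] observed that every round subdivides a largest rectangle, and concluded that the samples become dense. Finkel and Kelley [4] study cluster points of the samples. Chi et al. [3] bound the optimality gap in terms of the diameter of the partition.

The closest work is that of Brise and Gärtner [2]. From them we take the plan of bounding rounds first, and the quadratic count of evaluations, which we reprove in Observation 4.1. Our volume comparison replaces the two recurrences of their Lemma 4.3 and the conversion from levels to distances in their Lemma 4.4.

Packing arguments are standard in Lipschitz optimization, and we claim no novelty for the principle. We also recall the following related analyses, which we cite from memory. Gablonsky [5] classifies rectangles by $\ell$ and $p$. He and Khong et al. [8] bound the number of rounds by a sum over levels. Munos [9] analyzes the related algorithm SOO by counting node expansions depth by depth, and Al-Dujaili, Suresh, and Sundararajan [1] extend this type of analysis to a family containing DIRECT. Our bound on the rounds needs no accounting by level or depth.

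Finally, the rule of one rectangle per size group appears in the variant of Gablonsky and Kelley [6]. Section 5 uses the classical device of choosing function values while the algorithm runs [10].

## 4 Convergence Result

We need two facts about a round.

**Observation 4.1.** *Every round subdivides a rectangle of largest radius. After $k$ rounds, at most $1+d^2k(k+1)$ evaluations have been made.*

*Proof.* Among the largest rectangles, one of least value satisfies (i) and (ii) for large $K$. A round increases depths by at most $d$, so at most $dt$ depths occur at the start of round $t$. Each costs at most $2d$ evaluations, and $\sum_{t\le k}2d^2t=d^2k(k+1)$. □

**Theorem 4.2.** *Let $\epsilon>0$, and run DIRECT as in Section 2 on an arbitrary function $f$. After at most*

$$1+\tfrac94\,\beta^{2d}\,\frac{d^{d+2}}{(2\epsilon)^{2d}}$$

*evaluations, every point of $\Delta_d$, and hence every minimizer, is closer than $\epsilon$ to an evaluated point.*

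*Proof.* Call a box *large* if its radius is at least $\epsilon$. We are done once the partition has no large rectangle, so assume that $\Delta_d$ is large.

Suppose that each of the first $k\ge1$ rounds starts with a large rectangle present. Then each of them trisects a large box. Replay these rounds, performing only the trisections of large boxes. This is possible because a box containing a large box is large.

The replay cuts $\Delta_d$ into at least $2k+1$ pieces. Each is a third of a large box, so by (2) it has volume at least $\frac13\big(\frac{2\epsilon}{\beta\sqrt d}\big)^d$. The volumes add up to $1$, and therefore

$$2k+1\le 3\Big(\frac{\beta\sqrt d}{2\epsilon}\Big)^d.$$

Take $k$ maximal. After round $k$ no large rectangle remains, and at most $1+d^2k(k+1)\le1+\frac{d^2}4(2k+1)^2$ evaluations have been made. □

The bound on the function value announced in the abstract of [2] follows.

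**Corollary 4.3.** *If $f$ has Lipschitz constant $L>0$, then after at most $1+d^{d+2}(L/\epsilon)^{2d}$ evaluations the least value seen is below $\min f+\epsilon$.*

*Proof.* Apply Theorem 4.2 with $\epsilon/L$, and use $\frac94(\beta/2)^{2d}\le1$. □

Since $L^{2d}\le d!\,e^{L^2}\le d^de^{L^2}$, this number is at most $1+e^{L^2}d^{2d+2}\epsilon^{-2d}$. That is the announced order, with a constant independent of $d$.

## 5 Lower Bound

The sketch in [2] proposes a function that is constant except near a corner. However, while all observed values agree, a round subdivides just one rectangle, so this example only gives order $\epsilon^{-d}$. We keep the hidden corner and add a decoy in the middle of the cube that makes the rounds expensive.

**Theorem 5.1.** *For every $d$ and every tie-breaking rule as in Section 2, there is a function $f$, whose only minimizer is the origin, with the following property. Let $0<\epsilon\le\sqrt d/162$, and let $m$ be the least depth with $r_m<\epsilon$. Before DIRECT evaluates a point closer than $\epsilon$ to the origin, it makes at least*

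$$d^2\,9^{m-4}\ \ge\ 9^{-4}\,\frac{d^{d+2}}{(2\epsilon)^{2d}}$$

*evaluations.*

*Proof.* By (2) we have $3^m>(\sqrt d/(2\epsilon))^d\ge81^d$. This gives the displayed inequality and $m>4d$. Hence $N:=2\cdot3^{m-4}\ge2d$. We show that the first $3N$ rounds miss the origin and cost at least $d^2N^2/2$ evaluations.

*The function.* Let $z$ be the center of $\Delta_d$, and let $C=[\frac13,\frac23]^d$, which is a rectangle after round 1. Put $f(z)=0$. A point evaluated during the subdivision of a rectangle of depth $h$ inside $C$ receives the value $r_{h+1}^2$. The origin, which is never evaluated, receives $-1$. All other points receive $d$. No point is evaluated twice, so this defines $f$.

We have $r_0^2<d$, and the rectangle around an evaluated point only shrinks. Thus $d$ is the largest value, and at all times

$$f(c_R)\ge r(R)^2\quad\text{for every rectangle $R$ with }c_R\ne z. \tag{3}$$

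*Many rounds are needed.* Suppose that a point $y$ with $\|y\|<\epsilon$ is evaluated while a rectangle $R$ of depth $h$ is subdivided. Then $y$ is the center of a third of $R$, taken in one of its long directions. This third has radius $r_{h+1}$ and lies in the nonnegative orthant. Hence $\|y\|\ge r_{h+1}$, and so $h\ge m-1$.

Since $y\notin C$ and $R\ne\Delta_d$, the center of $R$ is outside $C$, and $R$ has the largest value $d$. Condition (i) then forces $R$ to have the largest radius. So all $3^{m-2}$ boxes of depth $m-2$ were created and trisected in earlier rounds. Two thirds of them are outer thirds. These were rectangles of equal depth, so each required its own round. Thus at least $2\cdot3^{m-3}=3N$ rounds precede the evaluation of $y$.

*The rounds are expensive.* Call $(h,t)$ *busy* if round $t$ subdivides a rectangle of depth $h$ inside $C$. Let $Z$ denote the current rectangle centered at $z$. It alone has the least value $f^*=0$, so it is subdivided in every round (take $K$ small). Hence $(d\ell,\ell+1)$ is busy for every $\ell\ge1$. We claim that

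$$(h,t)\text{ busy}\quad\Longrightarrow\quad(h+1,t+1)\text{ and }(h+1,t+2)\text{ busy}. \tag{4}$$

Put $\rho=r_{h+1}$. Round $t$ creates two rectangles of depth $h+1$ and value $\rho^2$, and round $t+1$ removes at most one. So at the start of either round $t+1$ or round $t+2$, one of them, say $R$, is present.

If $Z$ then has depth $h+1$, the pair is busy. Otherwise $r(Z)\le\rho/2$. Indeed, $h\le d(t-1)$ and $Z$ has depth at least $dt$. So $\rho/r(Z)$ is at least $3$ for $d=1$, and at least $r_{d(t-1)+1}/r_{dt}=\sqrt{9-8/d}>2$ for $d\ge2$.

Take $K=2\rho$. Every current rectangle $R'$ satisfies

$$f(c_{R'})-2\rho\,r(R')\ \ge\ -\rho^2\ =\ f(c_R)-2\rho\,r(R).$$

For $R'=Z$ this is the bound just shown, and otherwise it follows from (3) and $(r(R')-\rho)^2\ge0$. Condition (ii) reads $-\rho^2\le0$. So $R$ is potentially optimal. The rectangle selected at its depth also has value $\rho^2<d$, and hence lies inside $C$. This proves (4).

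By (4), the pair $(d\ell+j,\ \ell+1+s)$ is busy whenever $\ell\ge1$ and $0\le j\le s\le2j$. Let

$$1\le\ell\le N,\qquad N\le j<N+d,\qquad N+d\le s<2N.$$

These choices give distinct busy pairs, all within the first $3N$ rounds. For fixed $\ell$ and $s$, the depths run through all residues modulo $d$, so together they cost $\sum_{p=0}^{d-1}2(d-p)=d(d+1)$ evaluations. The total is at least

$$d(d+1)\,N(N-d)\ \ge\ d^2N^2/2\ \ge\ d^2\,9^{m-4}.\qquad\square$$

**Remark 5.1.** The factor $\beta^{2d}$ in Theorem 4.2 is necessary. Take $\epsilon=r_h$ with $h=d\ell+p$ and $\ell\ge4$. Then $m=h+1$, and by (1) the lower bound $d^29^{m-4}$ equals

$$9^{-3}\,g(p/d)^{2d}\,\frac{d^{d+2}}{(2\epsilon)^{2d}}.$$

Choose $p/d$ within $1/d$ of the maximizer of $g$. Since $|(\ln g)'|\le3$ on $[0,1]$, we get $g(p/d)^{2d}\ge e^{-6}\beta^{2d}$. So the constant $c$ of [2, Theorem 4.5] cannot be independent of $d$. In [2], the dependence enters in equation (10), where the level need not be an integer. Rounding it up yields $c=O(9^d)$, whereas $\beta^2<1.77$.

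**Remark 5.2.** The verbal description of DIRECT in [2] subdivides all potentially optimal rectangles, including tied ones. When no such ties occur, this is the algorithm of Section 2, and Theorem 4.2 applies. For arbitrary $f$, however, that version has no bound polynomial in $1/\epsilon$.

To see this, let $d=1$, with $f(0)=-1$, $f(x)=1-x$ on $(0,\frac13)$, and $f=0$ on $[\frac13,1]$. All intervals of value $0$ are subdivided in every round, so there are $2\cdot3^{k-1}$ of them after round $k$. Let $\epsilon=3^{-h}/2$ with $h\ge2$. A sample closer than $\epsilon$ to $0$ requires subdividing $[0,3^{-h}]$. This interval has strictly the largest value, so it must wait until it is the only longest one. The $3^{h-1}$ intervals of depth $h$ in $[0,\frac13]$ have distinct values and need separate rounds. Thus it takes at least $1/(6\epsilon)$ rounds and $3^{\Omega(1/\epsilon)}$ evaluations.

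## 6 Conclusion

With one subdivision per size and round, Theorems 4.2 and 5.1 establish the worst-case rate $\Theta(d^{d+2}(2\epsilon)^{-2d})$ as $\epsilon\to0$ in every fixed dimension. They also determine the best constant in the upper bound, up to an absolute factor, as $\beta^{2d}$. The upper bound uses only Observation 4.1 and the volume of the cube.

The function in Theorem 5.1 is discontinuous, which the theorem of [2] permits. We make no claim that Corollary 4.3 is tight for a prescribed Lipschitz constant.
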